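# THE EXACT LOWER ENVELOPE AND LOWER TAIL IN THE BAHADUR-KIEFER THEOREM

Claude

*Autonomous unpublished manuscript*

Let $T_n=n^{1/4}\|R_n\|/\|\alpha_n\|^{1/2}$, where $R_n$ and $\alpha_n$ are the Bahadur-Kiefer process and the empirical process of independent uniform observations. The almost sure lower bound $T_n^2\ge(1-o(1))\log n$ is sharpened to an exact lower envelope: the liminf of $T_n^2-\log n+3\log\log n+5\log\log\log n$ is almost surely $\log(768\pi)$. We also find the asymptotics of $\log P(T_n\le u_n)$ when $u_n^2$ is at least a fixed fraction of $\log n$ and $ne^{-u_n^2}u_n^{-6}\to\infty$.

AMS 2020 subject classifications. 62G30, 60F15, 60F10.

Key words and phrases. Bahadur-Kiefer process, lower envelope, lower deviations, Brownian bridge.

Running head: Lower envelope in the Bahadur-Kiefer theorem.

Consider independent random variables $U_1,U_2,\dots$, uniformly distributed on $(0,1)$. Write $F_n$ for the empirical distribution function of the first $n$ of them and $Q_n$ for its left-continuous inverse, with $Q_n(0)=0$. For $0\le t\le1$ put
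$$\alpha_n(t)=n^{1/2}(F_n(t)-t),\qquad R_n(t)=\alpha_n(t)+n^{1/2}(Q_n(t)-t).$$
With $\|f\|$ the supremum of $|f|$ over its domain, set $T_n=n^{1/4}\|R_n\|/\|\alpha_n\|^{1/2}$. The Bahadur-Kiefer theorem states that
$$\lim_{n\to\infty}T_n^2/\log n=1\quad\text{a.s.}\tag{1}$$
The study of $R_n$ began with Bahadur (1966), and Kiefer (1970) obtained (1) in probability. The almost sure upper bound is due to Shorack (1982) and the lower bound to Deheuvels and Mason (1990). Einmahl (1994) found a short proof of the lower bound by conditioning on the values of $\alpha_n$ on a grid. Later extensions include the iterated representations of Deheuvels (2000) and the directional version of Ahidar-Coutrix (2026). These concern leading terms and do not give the rate of convergence in (1).

Our aim is to bring the lower half of (1) into an exact form.

THEOREM. *We have*
$$\liminf_{n\to\infty}\big(T_n^2-\log n+3\log\log n+5\log\log\log n\big)=\log(768\pi)\quad\text{a.s.}\tag{2}$$
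*Moreover, suppose that $u_n>0$ and that, for some $\delta\in(0,1)$,*
$$u_n^2\ge\delta\log n\quad\text{and}\quad m_n:=(ne^{-u_n^2}u_n^{-6})^{1/5}\to\infty.\tag{3}$$
*Then, with $\theta_n=5u_n^2/(4\log n+u_n^2)$,*
$$-\log P(T_n\le u_n)\sim\Gamma_n:=5(16\pi/\theta_n^2)^{1/5}m_n.\tag{4}$$

In particular, for fixed $0<r<1$,
$$-\log P\big(T_n\le r(\log n)^{1/2}\big)\sim\frac{(2000\pi(4+r^2)^2)^{1/5}}{r^2}\,\frac{n^{(1-r^2)/5}}{(\log n)^{3/5}}.$$
Statement (4) also covers triangular arrays whose $n$-th row is a uniform sample of size $n$. For $u_n^2=\log n-8\log\log n+\kappa$ we have $\Gamma_n\sim(50000\pi e^{-\kappa})^{1/5}\log n$. Hence, by the Borel-Cantelli lemmas, $\liminf(T_n^2-\log n+8\log\log n)\ge\log(50000\pi)$ a.s. for any dependence between the rows, with equality for independent rows.

The idea of separating the grid values of $\alpha_n$ from its local oscillations is taken from Einmahl (1994). Unlike that paper, and like Shorack (1982) and Deheuvels and Mason (1990), we use strong approximation. The known results that we need are listed next. Throughout, $W$ is a two-sided Wiener process, $B$ a Brownian bridge, $\phi$ the standard normal density, and $\omega(f,h)=\sup_{|s-t|\le h}|f(s)-f(t)|$. The positive constants $c,C$ may change from line to line.

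FACT 1 (Komlós, Major and Tusnády (1975)). For each $n$ one can construct $\alpha_n$ and $B$ so that $P(n^{1/2}\|\alpha_n-B\|>C\log n+z)\le Ce^{-cz}$ for all $z>0$.

FACT 2 (Massart (1990); Kolmogorov's distribution). For $z>0$, both $P(\|\alpha_n\|>z)$ and $P(\|B\|>z)$ are at most $2e^{-2z^2}$. Also $P(\|B\|\le z)\le Ce^{-1/z^2}$.

FACT 3 (Csörgő and Révész (1981, Lemma 1.2.1)). On an interval of length $T\ge h$ we have $P(\omega(W,h)>zh^{1/2})\le C(T/h)e^{-z^2/3}$. Consequently $P(\omega(B,h)>zh^{1/2})\le Ch^{-1}e^{-cz^2}$ for $h\le1$.

FACT 4 (Pickands (1969)). As $v\to\infty$, uniformly for $T$ in compact subsets of $(0,\infty)$,
$$P\Big(\sup_{0\le t\le T}|W(t+1)-W(t)|>v\Big)\sim2Tv\phi(v).$$
(Uniformity follows from monotonicity in $T$. The two-sided form follows from the one-sided one, since crossing both $v$ and $-v$ has probability at most $e^{-(1-o(1))v^2}$.)

FACT 5 (Royen (2014)). If $A_1,\dots,A_j$ are closed symmetric convex sets and $P$ is a centered Gaussian measure on a separable Banach space, then $P(\bigcap A_i)\ge\prod P(A_i)$.

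FACT 6 (Pitman and Yor (1996, 1999)). Let $W_1,W_2$ be independent Wiener processes and $Z_i$ the time at which $|W_i|$ first hits 1. Join the two stopped paths $|W_i|$ back to back, and let $Y$ be the result after Brownian scaling to $[0,1]$. For measurable $\Psi\ge0$,
$$E\Psi(|B|)=(\pi/2)^{1/2}E\big[(Z_1+Z_2)^{-1/2}\Psi(Y)\big].$$

FACT 7 (Feynman-Kac formula and Hadamard factorization; cf. Kent (1980)). Let $q\ge0$ be continuous on $[0,1]$, and let $\psi''=2q\psi$, $\psi(0)=1$, $\psi'(0)=0$. Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $-\frac12d^2/dy^2+q$ with a Neumann condition at 0 and a Dirichlet condition at 1. Then, for $\lambda\ge0$,
$$E\exp\Big(-\lambda Z_1-\int_0^{Z_1}q(|W_1(t)|)\,dt\Big)=\frac1{\psi(1)}\prod_j\frac{\lambda_j}{\lambda_j+\lambda}.$$
Also $\lambda_j\ge(2j-1)^2\pi^2/8$, so that $\sum1/\lambda_j\le1$.

FACT 8 (Cameron-Martin formula). If $\zeta$ is Lipschitz and $\zeta(0)=\zeta(1)=0$, the law of $B+\zeta$ has density $\exp(\int\zeta'\,dB-\frac12\int\zeta'^2)$ with respect to that of $B$.

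From now on we assume (3), take $n$ large, and drop the index from $u,m,\theta,\Gamma$. Write
$$\varepsilon=n^{-1/2},\quad\ell=\log n,\quad L=\log\ell,\quad x=m\ell^2,\quad\rho=n^{-\delta/9},\quad\eta=\delta/20,$$
and $\mathcal I=[x^{-1/2}/2,\,4x^{1/2}]$. Note that $u^2\le\ell$, $\delta\le\theta\le1$ and $x\le n^{1/4}$. An event is *negligible* if its probability is at most $n^Ce^{-cx}$, which is less than $e^{-m\ell}$.

Let $k(y)=2uy^{-3/2}\phi(uy^{-1/2})$ and $k(0)=0$. This function increases on $[0,1]$, and $(\log k)'\le C\ell$ on $[\eta/2,1]$. For $f$ defined on a closed interval $V\subset[0,1]$, put
$$D(W,f)=\sup_{t\in V}|W(t+\varepsilon f(t))-W(t)|,\qquad J(f)=\frac1{\varepsilon\|f\|}\int_Vk\Big(\frac{|f(t)|}{\|f\|}\Big)dt.$$
Call $f$ *regular* if it is continuous, $V$ has length at least $\ell^{-2}$, $\|f\|\in\mathcal I$ and $\omega(f,\ell\varepsilon\|f\|)\le\rho\|f\|$.

The first three lemmas reduce (4) to the Laplace transform of $J(B)$, and the fourth evaluates that transform.

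LEMMA 1. *Let $\ell^2\le z\le n^{1/4}$. With probability at least $1-n^Ce^{-cz}$, we have $z^{-1/2}\le\|\alpha_n\|\le z^{1/2}$, and $\|R_n\|$ is within $5\varepsilon z$ of $\|\alpha_n\circ F_n-\alpha_n\|$.*

PROOF. The first claim follows from Facts 1 and 2. By Facts 1 and 3 we may assume $\omega(\alpha_n,1/n)\le3\varepsilon z$. Then $|R_n(t)-R_n(j/n)|\le4\varepsilon z$ for $(j-1)/n<t\le j/n$. All spacings of the sample are at most $z/n$, except with probability at most $(n+1)e^{-z}$. It remains to note that $F_n$ takes every value $j/n$ and that
$$R_n(F_n(t))=\alpha_n(F_n(t))-\alpha_n(t)-n^{1/2}\big(t-Q_n(F_n(t))\big).\qquad\square$$

LEMMA 2. *Let $x^{-1/2}\le b\le x^{1/2}$. One can construct $\alpha_n$, $B$ and $W$, with $B$ and $W$ independent, so that the following holds outside an event that is negligible uniformly in $b$. First, $\|\alpha_n-B\|\le\rho b$. Second, if $b/2\le\|B\|\le4b$, then $B$ is regular and $\big|\|R_n\|-D(W,\alpha_n)\big|\le\rho(\varepsilon b)^{1/2}$.*

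PROOF. Put $\beta=(\varepsilon x^2/b)^{1/4}$. Since $\varepsilon x^{5/2}\le n^{-\delta/2}\ell^5$, we have $\beta=o(\rho)$. Let $\tilde B$ be the bridge of Fact 1 and $\tilde W$ an independent Wiener process. Let $\Pi$ denote linear interpolation on the grid of mesh $\Delta=1/\lceil(\varepsilon b^3)^{-1/2}\rceil$. On $[0,1]$ define
$$B=\Pi\tilde B+(\tilde W-\Pi\tilde W),\qquad W=\Pi\tilde W+(\tilde B-\Pi\tilde B),\tag{5}$$
and continue $W$ outside $[0,1]$ with the increments of $\tilde W$. The four summands in (5) are independent, and the two in parentheses have the same law. So $B$ and $W$ are an independent bridge and Wiener process.

Outside a negligible event, $\|\alpha_n-\tilde B\|\le\varepsilon x$, and both $\omega(\tilde B,\Delta)$ and $\omega(\tilde W,\Delta)$ are at most $(x\Delta)^{1/2}$ on $[0,1]$. Then $\|B-\tilde B\|\le2(x\Delta)^{1/2}\le2\beta b$. Moreover $W-\tilde B=\Pi(\tilde W-\tilde B)$ has Lipschitz constant at most $2(x/\Delta)^{1/2}$. Its increments over distances up to $5\varepsilon b$ are therefore at most $C\beta(\varepsilon b)^{1/2}$.

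Since $F_n(t)=t+\varepsilon\alpha_n(t)$, $\varepsilon x=\beta^2(\varepsilon b)^{1/2}$ and $\varepsilon x\le\beta^4b$, the two approximations now follow with Lemma 1. Regularity follows from Fact 3, which gives $\omega(B,4\ell\varepsilon b)\le(4x\ell\varepsilon b)^{1/2}\le2\beta^2b$ outside a negligible event. $\square$

LEMMA 3. *Fix $\gamma\in(0,1)$. Let $f$ be nonrandom and regular, and put $h=\varepsilon\|f\|$. There are events $A^-,A^+$, determined by $f$ and $W$, such that whenever $\|g-f\|\le2\rho\|f\|$,*
$$\{D(W,g)\le(u+1/\ell)h^{1/2}\}\subset A^-,\qquad A^+\subset\{D(W,g)\le(u-1/\ell)h^{1/2}\}.$$
*For large $n$, uniformly in $f$,*
$$P(A^-)\le2e^{-(1-\gamma)J(f)},\qquad P(A^+)\ge\tfrac12e^{-(1+\gamma)J(f)}.$$

PROOF. Fix a large $K$ and divide $V$ into equal cells $[t_i,t_{i+1}]$ of length $(K+o(1))h$. Put $y_i=|f(t_i)|/\|f\|$, and call the cell *high* if $y_i\ge\eta$. As $h^{-1}\le n$, the other cells contribute at most $nk(2\eta)=o(1)$ to $J(f)$. By regularity,
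$$J(f)=(K+o(1))\sum_{\rm high}k(y_i)+o(1).\tag{6}$$
On the $i$-th cell, $\varepsilon g$ takes its values in $\Lambda_i=\{l:|l-\varepsilon f(t_i)|\le3\rho h\}$. For high cells define
$$E_i^-=\Big\{\sup_{t_i+2h\le t\le t_{i+1}-2h}\ \inf_{l\in\Lambda_i}|W(t+l)-W(t)|>(u+1/\ell)h^{1/2}\Big\},$$
$$E_i^+=\Big\{\sup_{t_i\le t\le t_{i+1}}\ \sup_{l\in\Lambda_i}|W(t+l)-W(t)|>(u-1/\ell)h^{1/2}\Big\}.$$
By Fact 3, replacing $l$ by $\varepsilon f(t_i)$ changes these increments by at most $h^{1/2}/\ell$, except with a probability smaller than any power of $n$. On the other hand $k(y_i)\ge n^{-C}$. Scaling time by $y_ih$ and applying Fact 4 with $v=(u+O(1/\ell))y_i^{-1/2}$, we get, uniformly,
$$P(E_i^-)\sim(K-4)k(y_i),\qquad P(E_i^+)\sim Kk(y_i)\to0.\tag{7}$$

Let $A^-$ be the event that no $E_i^-$ occurs. The $E_i^-$ involve increments in different cells and are independent. So (6) and (7) give the first bound if $K$ is large enough.

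Let $A^+$ be the event that no $E_i^+$ occurs and that $\omega(W,2\eta h)\le(u-1/\ell)h^{1/2}$ on $[-1,2]$. The last condition takes care of the cells that are not high, and its probability tends to 1 by Fact 3. Fact 5, (6) and (7) give the second bound. $\square$

LEMMA 4. *For fixed $\nu>0$ we have $-\log Ee^{-\nu J(B)}\sim\nu^{2/5}\Gamma$. This remains true if the expectation is restricted to $\{b\le\|B\|\le2b\}$, for a suitable $b$ of exact order $m^{-1/2}$.*

PROOF. For $a>0$ take $q=\nu ak/\varepsilon$ in Fact 7. Let $p$ be the continuous density of a sum of independent exponential variables with rates $\lambda_1,\lambda_1,\lambda_2,\lambda_2,\dots$. Let $g_a(s)$ be the density of $Z_1$ at $s$, multiplied by $E[\exp(-\int_0^{Z_1}q(|W_1|))\mid Z_1=s]$. Fact 7 shows that $g_a*g_a=\psi(1)^{-2}p$.

In Fact 6, when $Z_1+Z_2=a^{-2}$, we have $\|Y\|=a$ and $\nu J(Y)=\sum_i\int_0^{Z_i}q(|W_i|)$. Conditioning on $Z_1,Z_2$ and changing variables gives
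$$E\big[e^{-\nu J(B)};\|B\|\in da\big]=(2\pi)^{1/2}a^{-2}\psi(1)^{-2}p(a^{-2})\,da,\tag{8}$$
where $\psi$ and $p$ depend on $a$. By Fact 2 we need only consider $a\in\mathcal I$. Write $a=zm^{-1/2}$, so that $z\ge1/(2\ell)$, and fix $\gamma\in(0,1)$.

We first estimate $\psi(1)$. Put
$$H=4u^{-2}(2q(1))^{1/2}=8(2\pi)^{-1/4}(\nu z)^{1/2}m.$$
Since $(\psi'/\psi)'=2q-(\psi'/\psi)^2$ and $q$ increases, $\psi'/\psi\le(2q)^{1/2}$. Substituting $s=1/y-1$,
$$\log\psi(1)\le\int_0^1(2q)^{1/2}=(2q(1))^{1/2}\int_0^\infty(1+s)^{-5/4}e^{-u^2s/4}\,ds\le H.$$
Conversely, $\psi(y')\ge\psi(y)\cosh((y'-y)(2q(y))^{1/2})$ for $y<y'$. Apply this between the points $1-4jd/u^2$, $0\le j\le N$, with $d>0$ and $N$ fixed. This gives $\log\psi(1)\ge H\sum_{j=1}^Nd(e^{-jd}+o(1))-N\log2$. Choosing $d$ small and $N$ large, we obtain
$$(1-\gamma)H-C_\gamma\le\log\psi(1)\le H.\tag{9}$$

Next, $\lambda_1$ is the minimum of $\int_0^1(\frac12g'^2+qg^2)$ subject to $\int_0^1g^2=1$ and $g(1)=0$. A cosine supported on $[0,y]$ shows that $\lambda_1\le\pi^2/(8y^2)+q(y)$. Taking $y=\eta$ gives $\lambda_1\le C$ for all $a\in\mathcal I$. If $z\le\ell$, then
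$$\log q(y)=\tfrac12u^2(1/\theta-1/y)+O(L),\qquad\eta\le y\le1,$$
and we claim that, uniformly for such $z$,
$$\lambda_1=\pi^2/(8\theta^2)+o(1).\tag{10}$$
For the upper bound take $y$ slightly smaller than $\theta$. For the lower bound pass to a subsequence along which $\theta\to\theta_0$. The minimizers are bounded in the Sobolev space $H^1$, so a further subsequence converges weakly and uniformly. The limit has $L^2$-norm 1. It vanishes on $[\theta_0,1]$, because $q(y)\to\infty$ for $y>\theta_0$. Hence it satisfies $\frac12\int g'^2\ge\pi^2/(8\theta_0^2)$, and (10) follows.

Remove one variable of rate $\lambda_1$ from the sum defining $p$, and call the rest $M$. Then $EM\le2$ and $p(T)=\lambda_1E[e^{-\lambda_1(T-M)};M\le T]$. For $\mu=(1-\gamma)\lambda_1$ we have $Ee^{\mu M}\le\prod(1-\mu/\lambda_j)^{-2}\le e^{2\mu/\gamma}$. Therefore
$$p(T)\le C_\gamma e^{-(1-\gamma)\lambda_1T}\quad(T>0),\qquad p(T)\ge\tfrac12e^{-\lambda_1T}\quad(T\ge4).\tag{11}$$

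Now set
$$G(z)=\frac{\pi^2}{8\theta^2z^2}+16(2\pi)^{-1/4}(\nu z)^{1/2}.$$
By (9)-(11), $\psi(1)^{-2}p(a^{-2})\le C_\gamma e^{-(1-2\gamma)mG(z)}$ for all $a\in\mathcal I$. For $z>\ell$ we do not need (10), since the first term of $G$ is then $o(1)$ times the second. For $z$ in compact subsets of $(0,\infty)$ we also have $\psi(1)^{-2}p(a^{-2})\ge e^{-(1+\gamma)mG(z)}$.

The minimum of $G$ is $5(16\pi\nu^2/\theta^2)^{1/5}$, attained at a point $z_*$ that stays bounded away from 0 and $\infty$. Furthermore $a^{-2}da=m^{1/2}z^{-2}dz$ and $\int_0^\infty z^{-2}e^{-G(z)}dz\le C$. Integrate (8) over $\mathcal I$ for an upper bound and over $z_*\le z\le(1+\gamma)z_*$ for a lower bound. Letting $\gamma\downarrow0$ proves the lemma, with $b=z_*m^{-1/2}$. $\square$

PROOF OF (4). By Lemma 1, outside a negligible event $\|\alpha_n\|$ lies in one of the $O(\ell)$ intervals $[b,2b]$ with $b=2^jx^{-1/2}\le x^{1/2}$, $j\ge0$. For each $b$ use Lemma 2. Outside a negligible event, $T_n\le u$ and $b\le\|\alpha_n\|\le2b$ imply that $B$ is regular, $b/2\le\|B\|<4b$, $\|\alpha_n-B\|\le2\rho\|B\|$ and
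$$D(W,\alpha_n)\le(u+1/\ell)(\varepsilon\|B\|)^{1/2}.$$
Apply Lemma 3 conditionally on $B$ and sum over $b$. This gives
$$P(T_n\le u)\le6Ee^{-(1-\gamma)J(B)}+e^{-m\ell}.$$
Likewise, outside a negligible event, $b\le\|B\|\le2b$ and $A^+$ imply $T_n\le u$. So for every $b\in[x^{-1/2},x^{1/2}]$,
$$P(T_n\le u)\ge\tfrac12E\big[e^{-(1+\gamma)J(B)};b\le\|B\|\le2b\big]-e^{-m\ell}.$$
Since $\Gamma=O(m)$, Lemma 4 and $\gamma\downarrow0$ give (4). $\square$

We turn to (2). Put $\kappa_0=\log(768\pi)$, and for fixed $\kappa\in\mathbb R$ take
$$u=u_n(\kappa)=(\ell-3L-5\log L+\kappa)^{1/2},\qquad w=e^{(\kappa_0-\kappa)/5}.$$
Then (3) holds for large $n$ with $\delta=1/2$. Also $\theta\to1$, $m\sim e^{-\kappa/5}L$ and $\varepsilon^{-1}e^{-u^2/2}\le\ell^2$. Lemma 4 becomes
$$L^{-1}\log Ee^{-\nu J(B)}\to-\tfrac53w(9\nu/4)^{2/5},\qquad\nu>0.\tag{12}$$
Call an event *rare* if its probability is at most $\ell^Ce^{-cL^2}$; this is $o(\ell^{-A})$ for every $A$. Observe also that
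$$L\varepsilon^{-1}k(1-L^2/\ell)\to0.\tag{13}$$

We shall treat together the sample sizes $sn$ with
$$s\in\mathcal S_n=\{1+j\lfloor n\ell^{-20}\rfloor/n:j=0,1,\dots\}\cap[1,1+L^{-30}].$$
The next lemma will account for the other sample sizes.

LEMMA 5. *Let $T'$ be the statistic computed after deleting a fixed set of at most $n\ell^{-20}$ of the first $n$ observations. Then $P(|T_n^2-T'^2|>C/\ell)=O(n^{-2})$.*

PROOF. Let $d$ be the deleted fraction. Then $\alpha_n=(1-d)^{1/2}\alpha'+d^{1/2}\alpha''$, where single and double primes refer to the retained and deleted observations. All the following bounds hold with probability $1-O(n^{-2})$.

The three processes have norm at most $\ell$, and $\|\alpha_n\|\ge1/\ell$. Hence $\|\alpha_n-\alpha'\|\le2\ell^{-9}$ and $\|F_n-F'\|\le3\varepsilon\ell^{-9}$. By Facts 1 and 3, an empirical process of $j\le n$ observations has modulus at most $\ell h^{1/2}+2\ell^2j^{-1/2}$ at a given $h\in[1/n,1]$. With Lemma 1 this gives $\|R_n\|\le C\varepsilon^{1/2}\ell^{3/2}$ and
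$$\big|\|R_n\|-\|R'\|\big|\le d\,\omega(\alpha',\varepsilon\ell)+d^{1/2}\omega(\alpha'',\varepsilon\ell)+\omega(\alpha',3\varepsilon\ell^{-9})+C\varepsilon\ell^2\le C\varepsilon^{1/2}\ell^{-7/2}.$$
Insert these bounds in $T_n^2=\|R_n\|^2/(\varepsilon\|\alpha_n\|)$ and in its analogue for $T'$. $\square$

We need a joint version of Lemma 2. Apply Fact 1 independently to the first $n$ observations and to each following group of $\lfloor n\ell^{-20}\rfloor$. Summation gives a centered Gaussian family $\tilde B_s$, $s\in\mathcal S_n$, with covariance $(s\wedge s')(t\wedge t'-tt')$. Outside a rare event, $\|s^{1/2}\alpha_{sn}-\tilde B_s\|\le\varepsilon\ell^{23}$ for all $s$. Take an independent Wiener sheet $\tilde W_s$ and apply (5) for each $s$, with $\Delta=1/\lceil\varepsilon^{-1/2}\rceil$. We obtain independent families $(B_s)$ and $(W_s)$, distributed as $(\tilde B_s)$ and $(\tilde W_s)$. Put
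$$f_s=B_s/s,\qquad X_s(f)=D(W_s,f)/(s\varepsilon\|f\|)^{1/2}.$$

The processes $s^{1/2}f_s$ and $|1/s-1/s'|^{-1/2}(f_s-f_{s'})$ are standard bridges. Apply Fact 2, and Fact 3 at dyadic lags. It follows that outside a rare event every $f_s$ is regular and, with $d(t,t')=(|t-t'|+\ell^{-2})^{1/2}$,
$$\begin{gathered}1/L\le\|f_s\|\le L,\qquad|f_s(t)-f_s(t')|\le L\,d(t,t'),\qquad\|f_s-f_{s'}\|\le L|s-s'|^{1/2},\\|(f_s-f_{s'})(t)-(f_s-f_{s'})(t')|\le L|s-s'|^{1/2}d(t,t')\le L^{-14}d(t,t')\end{gathered}\tag{14}$$
for all $s,s',t,t'$. Denote the event that all this holds by $\mathcal G$.

As in Lemma 2, outside a rare event $\|B_s-\tilde B_s\|\le C\ell\varepsilon^{1/4}$, and $W_s-\tilde B_s$ has Lipschitz constant at most $C\ell\varepsilon^{-1/4}$. Thus $F_{sn}(t)=t+\varepsilon f_s(t)+O(\ell\varepsilon^{5/4})$. Lemma 1 and Fact 3 then give $s^{1/2}\|R_{sn}\|=D(W_s,f_s)+O(\ell^2\varepsilon^{5/8})$ and $X_s(f_s)\le C\ell$. Consequently, outside a rare event,
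$$\max_{s\in\mathcal S_n}|T_{sn}-X_s(f_s)|\le1/\ell.\tag{15}$$

The next lemma describes how long a large increment of the sheet persists. For $s\in\mathcal S_n$, $t\in[0,1]$ and $\varepsilon L^{-2}\le|l|\le\varepsilon L^2$, write
$$\xi=\xi(s,t,l)=(W_s(t+l)-W_s(t))/(s|l|)^{1/2}.$$
For a second triple write $\xi'=\xi(s',t',l')$ and $\Delta'=|\log(s'/s)|+\big|\log|l'/l|\big|$.

LEMMA 6. *Outside a rare event determined by $(W_s)$, the following holds for all pairs with $|\xi|\ge u$.*

*(a) If $t'=t$, $ll'>0$ and $\Delta'\le\ell^{-1}L^{-4}$, then $|\xi'|\ge(1-C/(\ell L))|\xi|$.*

*(b) If $|t-t'|\le\varepsilon\ell$ and $|\xi'|\ge u$, then $\Delta'\le L^3/\ell$.*

PROOF. Round $t,l,t',l'$ to multiples of $\varepsilon\ell^{-6}$. By Fact 3, outside a rare event this changes $\xi$ and $\xi'$ by at most $1/\ell$. There remain at most $\varepsilon^{-1}\ell^C$ pairs, and $\varepsilon^{-1}P(|\xi|\ge u-1/\ell)\le C\ell^2$. The correlation $r$ of $\xi$ and $\xi'$ satisfies $|r|\le e^{-\Delta'/2}$, and $r=e^{-\Delta'/2}$ in case (a).

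For (a), write $\xi'=r\xi+(1-r^2)^{1/2}\xi''$ with $\xi''$ standard normal and independent of $\xi$. It is rare that some pair has both $|\xi|\ge u-1/\ell$ and $|\xi''|>L$. Otherwise $|\xi'|\ge r|\xi|-C\ell^{-1/2}L^{-1}$, which gives (a).

For (b), take a pair with $\Delta'\ge L^3/(2\ell)$. Considering $\xi\pm\xi'$, we see that both absolute values reach $u-1/\ell$ with probability at most
$$4\exp\big(-(u-1/\ell)^2/(1+|r|)\big)\le Ce^{-u^2/2-cL^3}.$$
A union bound completes the proof. $\square$

The point at which $|f_s|$ is largest may jump as $s$ varies. We hold it in place by adding a small peak. For $\tau\in\ell^{-2}\mathbb Z\cap[L^{-6},1-L^{-6}]$ set
$$\zeta_\tau(t)=L^{-2}\big(L^{-3}-(|t-\tau|\vee\ell^{-2})^{1/2}\big)_+,\qquad V_\tau=\{t:|t-\tau|\le\ell^{-2}L^{12}\}.$$
Then $\int\zeta_\tau'^2\le L^{-3}$. Under the shifted law, the density in Fact 8 therefore exceeds 2 with probability at most $e^{-cL^3}$. So for measurable $0\le\Psi\le1$,
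$$E\Psi(B\pm\zeta_\tau)\le2E\Psi(B)+e^{-cL^3}.\tag{16}$$
For $\sigma=\pm1$, say that $f$ has *type* $(\tau,\sigma)$ if $\sigma f(t_0)=\|f\|$ for some $t_0$ with $|t_0-\tau|\le\ell^{-2}$. On $\mathcal G$ every $f_s$ has a type, since (14) keeps its extreme points at distance at least $L^{-4}/2$ from 0 and 1.

LEMMA 7. *Let $f,\chi$ be continuous on $[0,1]$. Suppose that $f$ has type $(\tau,\sigma)$, $1/L\le\|f\|\le L$, $\chi(0)=0$ and $|\chi(t)-\chi(t')|\le L^{-14}d(t,t')$. Put $g=f+\sigma\zeta_\tau+\chi$. Then $|g|$ is maximal only in $V_\tau$ and, uniformly,*
$$J(g)\le(1+o(1))J(f|_{V_\tau})+o(1).$$

PROOF. Take $\sigma=1$, and let $t_0$ be as in the definition of type. We have $\zeta_\tau(t_0)=\|\zeta_\tau\|\sim L^{-5}$ and $\|\chi\|\le2L^{-14}$, so $\|g\|/\|f\|=1+O(L^{-4})$. If $g(t)<0$, then $\|g\|-|g(t)|\ge g(t_0)+g(t)\ge L^{-5}/2$. If $g(t)\ge0$, then
$$\|g\|-|g(t)|\ge\|f\|-|f(t)|+\zeta_\tau(t_0)-\zeta_\tau(t)-|\chi(t)-\chi(t_0)|.\tag{17}$$
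For $t\notin V_\tau$, with $z=|t-\tau|$, the right side of (17) is at least
$$\tfrac12L^{-2}(z^{1/2}\wedge L^{-3})-2L^{-14}z^{1/2}\ge\tfrac14L^{-2}(z^{1/2}\wedge L^{-3})\ge L^4/(4\ell).$$
So every point with $|g(t)|/\|g\|\ge1-L^2/\ell$ lies in $V_\tau$ and has $g(t)\ge0$. By (13), the remaining points contribute $o(1)$ to $J(g)$.

At a point of the first kind the last term of (17) is at most $2L^{-8}/\ell$ in absolute value. Hence $|g(t)|/\|g\|\le|f(t)|/\|f\|+o(1/\ell)$ there. The monotonicity of $k$ and the bound on $(\log k)'$ finish the proof. $\square$

PROOF OF (2). Put $p_n(\kappa)=P(\min_{s\in\mathcal S_n}T_{sn}\le u_n(\kappa))$. The main step is to show that, for some $c=c(\kappa)\in(0,1)$ and all large $n$,
$$p_n(\kappa)\le\ell^{-1-c}\ \text{ if }\kappa<\kappa_0,\qquad p_n(\kappa)\ge\ell^{-1+c}\ \text{ if }\kappa>\kappa_0.\tag{18}$$
We write $P_f$ for probability conditional on the family $(f_s)$, and $\gamma$ for a small positive number.

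*The first part of (18).* Let $\kappa'<\kappa<\kappa_0$ and $u=u_n(\kappa)$, so that $w>1$. On $\mathcal G$ choose a type for each $f_s$. Partition the real line into intervals of length $\ell^{-1}L^{-6}$. Put $s$ and $s'$ in the same class if they have the same chosen type $(\tau,\sigma)$, lie in the same interval, and have $f_s(\tau)$ and $f_{s'}(\tau)$ in the same interval. By (14) there are at most $\ell^{3/2}L^{12}$ classes of each type. Choose a representative $s'$ in each class.

If $s$ is in the class of $s'$, then (14) gives $|f_s-f_{s'}|\le2\ell^{-1}L^{-6}$ and $|f_s|,|f_{s'}|\ge1/(2L)$ on $V_\tau$. Both functions attain their norm in $V_\tau$. Moreover
$$X_s(f_s|_{V_\tau})=\sup_{t\in V_\tau}|\xi(s,t,\varepsilon f_s(t))|\,(|f_s(t)|/\|f_s\|)^{1/2},$$
and similarly for $s'$. By Lemma 6(a), outside a rare event, $X_{s'}(f_{s'}|_{V_\tau})>u$ implies $X_s(f_s)\ge u(1-o(1/\ell))$. By (15) it then implies $T_{sn}>u_n(\kappa')$ throughout the class.

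Apply Lemma 3, followed by Lemma 7 with $f=f_{s'}$ and $\chi=f_1-f_{s'}$. This gives
$$P_f\big(X_{s'}(f_{s'}|_{V_\tau})\le u\big)\le3e^{-(1-\gamma)J(f_1+\sigma\zeta_\tau)},$$
and shows that $|f_1+\sigma\zeta_\tau|$ is maximal only in $V_\tau$. Define
$$\Psi_\tau(g)=1\{|g|\text{ is maximal only in }V_\tau\}\min\big(1,\,3\ell^{3/2}L^{12}e^{-(1-\gamma)J(g)}\big).$$
We have shown that $p_n(\kappa')\le\sum_{\tau,\sigma}E\Psi_\tau(B+\sigma\zeta_\tau)+o(\ell^{-2})$.

A point lies in at most $CL^{12}$ of the sets $V_\tau$. Using (16), the inequality $\min(1,z)\le z^{4/9}$ and (12), we obtain
$$p_n(\kappa')\le L^C\ell^{2/3}Ee^{-\frac49(1-\gamma)J(B)}+o(\ell^{-2})=\ell^{\frac23-\frac53w(1-\gamma)^{2/5}+o(1)}+o(\ell^{-2}).$$
The exponent is less than $-1$ for small $\gamma$. As $\kappa'<\kappa_0$ is arbitrary, this proves the first part.

*The second part of (18).* Let $\kappa_0<\kappa<\kappa'$ and $u=u_n(\kappa)$, so that $w<1$. Choose $3w/2<v'<v<3/2$. The limit in (12) has derivative $-3w/2$ at $\nu=4/9$. By exponential Markov inequalities, $J(B)/L\to3w/2$ in probability under the law with density proportional to $e^{-4J(B)/9}$. Removing this density yields
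$$P(J(B)\le v'L)\ge\ell^{-\frac53w+\frac23w-o(1)}=\ell^{-w-o(1)}.\tag{19}$$

Let $\mathcal A_{\tau,\sigma}$ be the set of continuous $f$ of type $(\tau,\sigma)$ with $1/L\le\|f\|\le L$ and $J(f)\le v'L$. Up to a rare event, the events $\{B\in\mathcal A_{\tau,\sigma}\}$ cover the event in (19). By (16),
$$P(f_1-\sigma\zeta_\tau\in\mathcal A_{\tau,\sigma})\ge\tfrac12P(B\in\mathcal A_{\tau,\sigma})-e^{-cL^3}.$$
The event on the left forces $f_1$ to have type $(\tau,\sigma)$. Since $|f_1|$ has a.s. a unique maximum point, $f_1$ has at most three types. So with probability at least $\ell^{-w-o(1)}$ there is a pair $(\tau,\sigma)$, chosen as a function of $f_1$, with $f_1-\sigma\zeta_\tau\in\mathcal A_{\tau,\sigma}$. If $\mathcal G$ also holds, Lemma 7 with $\chi=f_s-f_1$, together with (14), gives
$$J(f_s)\le vL,\qquad\big|\|f_s\|-\sigma f_s(\tau)\big|\le2L^7/\ell,\qquad s\in\mathcal S_n.\tag{20}$$

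Call $s,s'$ *distant* if $|s-s'|\ge L^5/\ell$ or $\big|\|f_s\|-\|f_{s'}\|\big|\ge L^5/\ell$. We next find many mutually distant points. Fix at least $\ell L^{-36}$ intervals $[s_j,s_j']$ with endpoints in $\mathcal S_n$, lengths between $1/\ell$ and $2/\ell$, and gaps of at least $L^5/\ell$. Given $f_1$, the variable $f_{s_j'}(\tau)-f_{s_j}(\tau)$ is normal with variance at least $c\ell^{-1}L^{-6}$. Its absolute value therefore exceeds $\ell^{-1/2}L^{-4}$ with conditional probability $1-O(1/L)$. By Markov's inequality, this happens for at least half of the intervals with conditional probability $1-o(1)$.

Under $\mathcal G$ and (20), $\|f_s\|$ moves by at least $\frac12\ell^{-1/2}L^{-4}$ across such an interval, in steps of at most $L\ell^{-10}$. The interval thus contains at least $\ell^{1/2}L^{-10}$ mutually distant points. We conclude that, with probability at least $\ell^{-w-o(1)}$, both $\mathcal G$ and (20) hold and there is a set $\mathcal D\subset\mathcal S_n$ of $N\ge\ell^{3/2}L^{-47}\ge\ell^v$ mutually distant points.

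Condition on such a family $(f_s)$. Put $J_s=J(f_s)$ and $A_s=\{X_s(f_s)\le u\}$. Lemma 3 gives
$$\tfrac12e^{-(1+\gamma)J_s}\le P_f(A_s)\le2e^{-(1-\gamma)J_s}.$$
We claim that, for distant $s,s'$,
$$P_f(A_s\cap A_{s'})\le2e^{-(1-\gamma)(J_s+J_{s'})}.\tag{21}$$
Since $\|f_s\|/\|f_{s'}\|\to1$, the same cells can be used for both in the proof of Lemma 3. Let $E_i(s)$ be the event $E_i^-$ for $f_s$ and $s^{-1/2}W_s$ if the corresponding $y_i$ is at least $1-L^2/\ell$, and let it be empty otherwise. By (6), (7) and (13), $\sum_iP_f(E_i(s))\ge(1-\gamma)J_s-o(1)$ when $K$ is large. The same holds for $s'$.

The pairs $(E_i(s),E_i(s'))$ are independent for different $i$. If both events of a pair occur, the cell contains $t,t'$ with $|\xi(s,t,\varepsilon f_s(t_i))|\ge u$ and $|\xi(s',t',\varepsilon f_{s'}(t_i))|\ge u$. The conclusion of Lemma 6(b) would then give $|s-s'|+\big|\|f_s\|-\|f_{s'}\|\big|\le CL^4/\ell$, contrary to distance. So $\bigcup_i(E_i(s)\cap E_i(s'))$ lies in the rare event of Lemma 6. By independence, $\sum_iP_f(E_i(s)\cap E_i(s'))=o(1)$. Now (21) follows from
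$$P_f(A_s\cap A_{s'})\le\prod_i\big(1-P_f(E_i(s)\cup E_i(s'))\big).$$

Let $M=\sum_{s\in\mathcal D}e^{J_s}1_{A_s}$. The preceding bounds give
$$E_fM\ge\tfrac12N\ell^{-\gamma v},\qquad E_fM^2\le2N\ell^{(1+\gamma)v}+2N^2\ell^{2\gamma v}\le4N^2\ell^{2\gamma v}.$$
By the Cauchy-Schwarz inequality, $P_f(M>0)\ge\ell^{-6\gamma}/16$. With (15) this yields $p_n(\kappa')\ge\ell^{-w-6\gamma-o(1)}$. Taking $\gamma$ small completes the proof of (18).

It remains to apply the Borel-Cantelli lemmas. Note that $u_{n'}(\kappa)^2-u_n(\kappa)^2\to0$ whenever $n'/n\to1$.

First let $\kappa<\kappa_0$. Starting from a large $n_1$, put $n_{j+1}=n_j\max\mathcal S_{n_j}$. Only $O((\log i)^{30})$ indices $j$ have $i\le\log n_j<i+1$, so (18) gives $\sum_jp_{n_j}(\kappa)<\infty$. Every large $n$ exceeds some $n'\in\bigcup_jn_j\mathcal S_{n_j}$ by an amount between 0 and $n(\log n)^{-20}$. By Lemma 5, $T_n^2-T_{n'}^2\to0$ a.s. Hence the liminf in (2) is a.s. at least $\kappa$.

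Now let $\kappa>\kappa_0$. With $c$ from (18) put $n_j=\lfloor\exp(j^{1/(1-c)})\rfloor$, so that $p_{n_j}(\kappa)\ge1/j$ for large $j$. Form the event defining $p_{n_j}(\kappa)$ from the observations $U_i$ with $i>2n_{j-1}$. For large $j$ it involves only indices $i\le2n_j$. These events are therefore independent, and a.s. infinitely many of them occur. Since $n_{j-1}/n_j$ is smaller than any power of $1/\log n_j$, Lemma 5 shows that restoring the first $2n_{j-1}$ observations changes the squared statistics by $o(1)$ a.s. Hence the liminf in (2) is a.s. at most $\kappa$. Letting $\kappa\to\kappa_0$ from both sides gives (2). $\square$
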